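# The Stability Region of Aloha Networks with Multiple Capture Receivers and Independent Traffic, to Within an Asymptotically Sharp Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** For slotted Aloha with $K$ transmitters, $L$ capture receivers and Rayleigh fading, Yang and Dai compute a stability region of input rates from fixed-point equations. These equations treat the queues as independent, which leaves open how far their region is from that of the interacting queues.

This paper determines the worst-case gap to first order. The arrival processes are assumed mutually independent, each stationary and ergodic, and stability is required from every initial state. For every topology, the fixed-point region is shown to be, up to its boundary, exactly the set of rates that one vector of transmission probabilities stabilizes for all such arrival processes. Particular arrival processes can allow larger rates. If the decoding thresholds are bounded below by a positive constant, the gain is at most a factor $(1+o(1))\ln L$, whatever the number of transmitters. For arbitrary thresholds it is at most $(1+o(1))\ln K$. Both factors are asymptotically attained by planar networks with unequal transmission powers, the first with i.i.d. batch arrivals and the second with Bernoulli arrivals.

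**Index Terms:** Aloha, interacting queues, capture, stability region, transmission control.

## I. Introduction

In slotted Aloha, a transmitter with a non-empty buffer sends its head-of-line (HOL) packet with a fixed probability in each slot. Although this requires no coordination, it couples the queues, because a backlogged transmitter lowers the service rates of the others. The basic design questions are which input rates can be sustained, and with which transmission probabilities.

Building on single-cell and multi-cell analyses with collision receivers [2], [3], Yang and Dai [1] studied these questions for multiple capture receivers. They derived the stability region explicitly for two transmitter-receiver (T-R) pairs and for $K$ symmetric pairs [1, Theorems 3 and 4], and proposed a numerical search for other networks. The present paper proves bounds for the interacting queues in an arbitrary network. We first review the related work.

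### A. Modeling of Interacting Aloha Queues

The success probability in [1, Eq. (7)] is calculated as if the transmitters were active independently of each other. We call the resulting set of input rates the *fixed-point region*. As shown below, it is the region of rates that lie below some saturation throughput vector. The geometry of such regions was studied by Gupta and Stolyar [4] and by Xie, Walsh and Weber [5].

For a single collision channel, Bordenave, McDonald and Proutière [6] justified the independence approximation in the limit of many users, with finitely many user classes and transmission probabilities of order $1/K$. That limit does not cover arbitrary topologies, in which many queues may be blocked and released together by common interferers.

### B. Stability Analysis of Interacting Aloha Queues

Exact conditions for two users are classical [7], [8], [9]. For more users, Szpankowski [10] and Borst, Jonckheere and Leskelä [11] gave recursive criteria, which involve stationary distributions that are generally unknown. On the collision channel, the stability region has been conjectured to coincide with the saturation throughput region. Anantharam [12] proved this for a particular correlated arrival process, and Luo and Ephremides [13] derived it from a conjectured monotonicity property. For static Poisson networks, separate necessary and sufficient conditions were obtained in [14].

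These works do not determine the largest factor by which the stability region can exceed the fixed-point region over all topologies.

### C. Our Contributions

We use the channel model of [1], with mutually independent, stationary and ergodic arrival processes. Stability is required from every initial state.

1. **The region determined by the rates alone (Theorem 1).** For every topology, the fixed-point region is, up to its boundary, the set of rates for which one vector of transmission probabilities works for all arrival processes.
2. **A converse for every network (Theorem 2, the main result).** If some arrival processes with rates $\boldsymbol\lambda$ can be stabilized, then $\boldsymbol\lambda/C$ lies in the fixed-point region, for an explicit $C$. One can always take $C=(1+o(1))\ln K$. If the thresholds are bounded below by a positive constant, one can take $C=(1+o(1))\ln L$.
3. **Sharpness (Theorem 3).** For every large $K$, there are stable planar networks of $K$ T-R pairs, with i.i.d. arrivals and unequal powers, that require $C>\ln K-3\ln\ln K-8$.

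Thus the criterion computed in [1] is always sufficient. For given arrival statistics it can fail to be necessary by an unbounded factor, and we find the worst case together with its leading constant. We do not determine the exact region for a given arrival law, and we do not settle the collision-channel conjecture.

Several tools come from earlier work. Saturating queues is the dominant-system method of [7], [8]. The ordering in Lemma 2 adapts [10], [11]. Comparison with independent, less active interferers is also used in [14]. The main new step is Lemma 5, which limits the benefit that a receiver can draw from correlation among its interferers. Its proof uses the maximal ergodic theorem and a ballot identity of Takács type [15].

Section II gives the model and Section III describes the fixed-point region. Sections IV and V treat transmission control and maximum input rates. Section VI concludes, and the appendices contain the proofs of the theorems. Vector inequalities are element-wise, and $x^+=\max(x,0)$.

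## II. System Model

Let $\mathcal K=\{1,\dots,K\}$ be the set of transmitters. Transmitter $i$ sends to Receiver $i^*\in\{1,\dots,L\}$. Receiver $l$ has signal-to-interference-plus-noise ratio (SINR) threshold $\theta_l>0$, and $\theta_{\min}=\min_l\theta_l$. The mean signal-to-noise ratio of Transmitter $j$ at Receiver $l$ is $\rho_{j,l}>0$.

Theorems 1 and 2 allow arbitrary $\rho_{j,l}$. A network is *planar* if $\rho_{j,l}=P_jd_{j,l}^{-\alpha}$, where $d_{j,l}$ is a distance in the plane, $\alpha>0$ is the path-loss exponent, and $P_j$ is the transmission power normalized by the noise power.

The fading gains $H_{j,l}(t)$ are exponential with mean one, and the access decisions $X_j(t)$ are Bernoulli with parameter $q_j\in(0,1]$. All these variables are independent. Let $A_i(t)$ be the number of arrivals and $Q_i(t)$ the queue length. The network evolves by

$$
\begin{aligned}
T_i(t)&=X_i(t)\,\mathbf 1\{Q_i(t)>0\},\\
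V_i(t)&=X_i(t)\,\mathbf 1\Big\{\rho_{i,i^*}H_{i,i^*}(t)\ge\theta_{i^*}\Big(1+\sum_{j\ne i}\rho_{j,i^*}H_{j,i^*}(t)T_j(t)\Big)\Big\},\\
Q_i(t+1)&=(Q_i(t)-V_i(t))^++A_i(t).
\end{aligned}\tag{1}
$$

Here $T_i$ indicates a transmission and $V_i$ the offered service. Given the set of transmissions, a packet sent by $i$ succeeds with probability $a_i\prod_{j\ne i}(1-b_{ij}T_j)$ [1, Eq. (6)], where

$$
a_i=e^{-\theta_{i^*}/\rho_{i,i^*}},\qquad b_{ij}=\frac{\theta_{i^*}\rho_{j,i^*}}{\rho_{i,i^*}+\theta_{i^*}\rho_{j,i^*}}\in(0,1).
$$

### A. Network Stability

The traffic is *admissible* if the processes $(A_i(t))_{t\in\mathbb Z}$ are independent of each other and of $(X,H)$, and each is stationary and ergodic with mean $\lambda_i\in(0,\infty)$. We call $\nu_i=\lambda_i/a_i$ the *load* of $i$, and write $\nu(\mathcal I)=\sum_{i\in\mathcal I}\nu_i$.

The network is *stable* if the distributions of $\mathbf Q(t)$, $t\ge0$, are tight for every deterministic initial state. When $\mathbf Q(t)$ is an irreducible aperiodic Markov chain, this is equivalent to the existence of a proper limiting distribution, which is the definition in [1].

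### B. Comparison Networks

We modify (1) by deleting interference terms, discarding arrivals, or *saturating* a transmitter, that is, setting $T_j=X_j$. The recursion is monotone in the queue lengths. Hence, with the same random inputs, the first two operations can only shorten queues, and saturation can only lengthen them.

If such a network is tight when started empty, then starting it empty at time $-t$ and letting $t\to\infty$ gives a finite *stationary version* [16]. Its state at any time is a function of the earlier inputs. Mean arrivals then equal mean departures. For an unsaturated transmitter with its full traffic, this gives

$$
\nu_i=\mathbb E\Big[T_i\prod_j(1-b_{ij}T_j)\Big],\tag{2}
$$

where the product runs over its retained interferers. Stationary variables without a time argument are taken at time $0$.

We use two classical results.

- **Loynes' theorem [16].** A single queue with jointly stationary and ergodic arrivals and offered service is tight from every initial state if the mean arrival is smaller than the mean service.
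- **Maximal ergodic theorem [17].** If $F(t)$ is stationary and integrable, then
$$
\mathbb E\Big[F(0)\,\mathbf 1\Big\{\sup_{t\ge0}\sum_{u=0}^tF(-u)>0\Big\}\Big]\ge0.\tag{3}
$$

## III. Steady-State Point and Fixed-Point Region

When all queues are unsaturated, the equations of [1] for the HOL success probabilities are

$$
p_i=a_i\prod_{j\ne i}\Big(1-b_{ij}\frac{\lambda_j}{p_j}\Big),\qquad i\in\mathcal K.\tag{4}
$$

A solution is *attracting* if the Jacobian of the right-hand side has spectral radius below one there. The fixed-point region $S_F$ is the set of $\boldsymbol\lambda>\mathbf 0$ for which (4) has an attracting solution $\mathbf p>\boldsymbol\lambda$. This is the criterion evaluated in [1, Appendices C and D]. Define

$$
\mu_i(\mathbf x)=a_ix_i\prod_{j\ne i}(1-b_{ij}x_j),\qquad \Phi_i(\mathbf x)=\frac{\nu_i}{\prod_{j\ne i}(1-b_{ij}x_j)}.
$$

**Lemma 1.** *$S_F=\{\boldsymbol\lambda>\mathbf 0:\ \boldsymbol\lambda<\boldsymbol\mu(\mathbf x)\text{ for some }\mathbf x\in(0,1]^K\}$.*

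*Proof.* The substitution $x_i=\lambda_i/p_i$ turns (4) into $\mathbf x=\Phi(\mathbf x)$ and preserves the spectrum of the Jacobian. Also, $\boldsymbol\lambda<\boldsymbol\mu(\mathbf x)$ is equivalent to $\Phi(\mathbf x)<\mathbf x$.

Let $\mathbf x<\mathbf 1$ be an attracting fixed point. Since $\Phi'(\mathbf x)$ is non-negative, $\mathbf v=(I-\Phi'(\mathbf x))^{-1}\mathbf 1$ is positive. Then $\Phi(\mathbf x+t\mathbf v)<\mathbf x+t\mathbf v\le\mathbf 1$ for small $t>0$.

Conversely, let $\Phi(\mathbf y)<\mathbf y\le\mathbf 1$. The iterates of $\Phi$ from $\mathbf 0$ increase to a fixed point $\mathbf x\le\Phi(\mathbf y)<\mathbf y$. Each $\Phi_i$ is log-convex and hence convex, so
$$\Phi'(\mathbf x)(\mathbf y-\mathbf x)\le\Phi(\mathbf y)-\Phi(\mathbf x)<\mathbf y-\mathbf x.$$
The spectral radius of $\Phi'(\mathbf x)$ is therefore below one. ∎

## IV. Transmission Control Based on the Input Rates

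In [1], the transmission probabilities are chosen from the topology and the input rates. The next theorem identifies what any control based on this information can guarantee.

**Theorem 1.** *Consider any network of Section II.*

*(a) If $\boldsymbol\lambda\in S_F$, then there is a $\mathbf q$ that stabilizes all admissible traffic with rates $\boldsymbol\lambda$. Every $\mathbf q$ with $\boldsymbol\lambda<\boldsymbol\mu(\mathbf q)$ does so.*

*(b) If one $\mathbf q$ stabilizes all admissible traffic with rates $\boldsymbol\lambda$, then $c\boldsymbol\lambda\in S_F$ for every $c\in(0,1)$.*

*Proof.* See Appendix A. ∎

Part (a) is the classical dominant-system bound [7], [8]. Part (b) uses periodic sources with independent phases. It does not restrict what can be achieved for a particular arrival law, such as Bernoulli arrivals, which is the subject of the next section.

## V. Maximum Input Rates for Achieving Stability

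### A. General Networks

**Theorem 2.** *Consider any network of Section II. Let $(N,m)$ be either $(K,1)$ or $(L,\,1+1/\theta_{\min})$, and put*
$$
n=\ln(mN),\qquad \delta=m+5+2\ln(4n+3).
$$
*If the network is stable for some $\mathbf q$ and some admissible traffic with rates $\boldsymbol\lambda$, then $\boldsymbol\lambda/C\in S_F$, where*
$$
C=\min\Big\{e\,(n+m+1),\ \ n+5\sqrt{\delta(n+\delta)}\Big\}.\tag{5}
$$

*Proof.* See Appendix B. ∎

The first term in (5) is the smaller one for networks of moderate size. It gives $C\le e(\ln K+2)$ in every network, and $C\le e(\ln(2L)+3)$ when all thresholds are at least $0$ dB. The latter bound does not depend on the number of transmitters, their powers or their locations. The second term gives the correct asymptotic constant, as the following special cases show.

### B. Special Cases

**Theorem 3.** *Fix $\alpha>0$ and $\theta>0$. For every sufficiently large $K$, there are a planar network of $K=L$ T-R pairs and admissible traffic, i.i.d. over time with rates $\boldsymbol\lambda$, such that the network is stable with $\mathbf q=\mathbf 1$ and*
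$$
\frac{\boldsymbol\lambda}{\ln K-3\ln\ln K-8}\notin S_F.
$$
*This can be achieved in each of the following two settings.*

*(a) All thresholds equal $\theta$, packets arrive in geometric batches, and all transmitters have the same input rate $(1+o(1))(\ln K)/K$.*

*(b) The arrivals are Bernoulli, and the thresholds are chosen depending on $K$ and on the receiver.*

*Proof.* See Appendix C. ∎

In setting (a) the network carries about $\ln K$ packets per slot, while the fixed-point region allows at most $1+o(1)$ at equal rates. The construction has about $\ln K$ layers, with widely separated powers and time scales, and each layer blocks all later ones. Intuitively, the queues of a layer clear their backlogs simultaneously, so each layer reduces the fraction of free slots only by a constant factor. The fixed-point equations spread the retransmissions independently over time and predict a much faster loss of free slots.

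Define the *gap* of a stable network as $\inf\{C>0:\boldsymbol\lambda/C\in S_F\}$. Theorems 2 and 3 give the following.

**Corollary 1.** *Fix $\theta_0>0$. Let $\Gamma(L)$ be the supremum of the gap over stable networks with admissible traffic, $L$ receivers, thresholds at least $\theta_0$, and any number of transmitters. As $L\to\infty$,*
$$
\ln L-3\ln\ln L-8\ \le\ \Gamma(L)\ \le\ \ln L+O\big(\sqrt{\ln L\,\ln\ln L}\big).
$$
*The same bounds, with $K$ in place of $L$, hold for the supremum over networks with $K$ transmitters and arbitrary thresholds. In that case they also hold if the arrivals are restricted to be Bernoulli.*

## VI. Conclusion

For Aloha networks with Rayleigh-fading capture receivers and independent, stationary and ergodic sources, the fixed-point region of [1] describes, up to its boundary, what can be guaranteed from the input rates alone. For particular arrival statistics, correlation among the queues can enlarge the stability region. With thresholds bounded away from zero, the largest possible gain is $(1+o(1))\ln L$, regardless of the number of transmitters. The extremal networks use very unequal powers, and the worst case under equal powers is not determined here.

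## Appendix A: Proof of Theorem 1

**Part (a).** By Lemma 1, there is a $\mathbf q$ with $\boldsymbol\lambda<\boldsymbol\mu(\mathbf q)$. The service $V_i(t)$ is at least its value with all transmitters saturated. The latter sequence is i.i.d. with mean $\mu_i(\mathbf q)$ and independent of $A_i$. Loynes' theorem therefore applies to each queue.

**Part (b).** Fix $\mathbf q$, and suppose that $c^3\boldsymbol\lambda\notin S_F$ for some $c\in(0,1)$. We construct unstable admissible traffic with rates $\boldsymbol\lambda$.

By Brouwer's theorem, the map $\mathbf x\mapsto\min(\mathbf q,c^2\Phi(\mathbf x))$ has a fixed point with $\mathbf 0<\mathbf x\le\mathbf q$. It satisfies $\mu_i(\mathbf x)\le c^2\lambda_i$, with equality if $x_i<q_i$. If equality held for all $i$, Lemma 1 would give $c^3\boldsymbol\lambda\in S_F$. Hence $x_k=q_k$ for some $k$.

Let $\pi$ be the law of a random set $\mathcal A$ that contains each $i$ independently with probability $x_i/q_i$. Every set in its support contains $k$. Let $\mathbf q^{\mathcal A}$ agree with $\mathbf q$ on $\mathcal A$ and vanish elsewhere. By multilinearity,
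$$\sum_{\mathcal A}\pi(\mathcal A)\,\boldsymbol\mu(\mathbf q^{\mathcal A})=\boldsymbol\mu(\mathbf x).$$

For a large integer $\tau$, form a period with one phase of length $\tau_{\mathcal A}=\lceil\tau\pi(\mathcal A)\rceil$ for each $\mathcal A$ in the support. In the slot before this phase, give Transmitter $i$ a batch of
$$B_{i,\mathcal A}=\big\lceil\tau_{\mathcal A}\,\mu_i(\mathbf q^{\mathcal A})/c\big\rceil$$
packets. As $\tau\to\infty$, the resulting input rate tends to $\mu_i(\mathbf x)/c\le c\lambda_i$. Add independent i.i.d. Poisson arrivals to make the rate exactly $\lambda_i$, and shift each source by an independent uniform offset within the period. This traffic is admissible. With positive probability all offsets are zero, and we condition on that event.

Call a period *good* if, in each phase $\mathcal A$, every $i\in\mathcal A$ would have fewer than $B_{i,\mathcal A}$ successes were exactly the queues in $\mathcal A$ busy throughout. This depends only on $(X,H)$ in that period. Periods are therefore good independently, with probability tending to one by the law of large numbers.

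In a good period, monotonicity and induction over the slots show that no queue in $\mathcal A$ empties during phase $\mathcal A$, and that each $i\in\mathcal A$ has fewer than $B_{i,\mathcal A}$ departures in it. Transmitter $k$ belongs to every phase, and it has at most one departure per slot in the other periods. Its long-run departure rate is thus at most $c\lambda_k+o(1)$, which is below $\lambda_k$ for large $\tau$. Hence $Q_k(t)\to\infty$ with positive probability. ∎

## Appendix B: Proof of Theorem 2

Assume that the network is stable. We first number the transmitters so that most of the load sees little interference from later transmitters. We then bound the interference from earlier ones, and finally construct an $\mathbf x$ with $\boldsymbol\mu(\mathbf x)>\boldsymbol\lambda/C$.

### 1) Groups and loads

Partition $\mathcal K$ into at most $N$ *groups*. If $(N,m)=(K,1)$, the groups are singletons. Otherwise, a group consists of the transmitters of one receiver. Write $i\sim j$ if $i$ and $j$ are in the same group, and put
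$$
M=mN=e^n,\qquad \Delta=2+\ln(4n+3)>3,\qquad \ell_i=\sum_{j\not\sim i}b_{ij}\nu_j .
$$

Let $\mathcal I$ be a non-empty subset of a group, and let $k\in\mathcal I$ maximize $\rho_{k,k^*}$. We claim that, for every $\mathbf T\in\{0,1\}^K$,

$$
\sum_{i\in\mathcal I}T_i\prod_{j\ne i}(1-b_{ij}T_j)\le m\prod_{j\not\sim k}(1-b_{kj}T_j).\tag{6}
$$

For singleton groups this is immediate. Otherwise, $b_{ij}\ge b_{kj}$ for all $i\in\mathcal I$ and $j\not\sim k$. List the transmitting members of $\mathcal I$ by decreasing $\rho_{i,i^*}$. For the $r$-th one, the factors from its own group have product at most $(1+\theta_{k^*})^{-(r-1)}$. These bounds sum to at most $m$, which proves (6).

Let $\omega_j=(A_j,X_j,H_{j,\cdot})$ denote all the inputs belonging to Transmitter $j$. The $\omega_j$ are independent. Let $T_j$ refer to the stationary version of the given network, and $T_j^0$ to the one with all interference deleted. Then $T_j^0\le T_j$, the variable $T_j^0$ depends only on $\omega_j$, and $\mathbb ET_j^0=\nu_j$ by (2). Consequently,
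$$\mathbb E\prod_{j\not\sim i}(1-b_{ij}T_j)\le e^{-\ell_i}.$$
Apply (2) and (6) to the members of each group that have $\ell_i\ge s$. Separately, use $T_i\le X_i$ in (2). This gives

$$
\nu(\text{any group})\le m,\qquad \nu\{i:\ell_i\ge s\}\le e^{n-s},\qquad \nu_i\le q_ie^{-\ell_i}.\tag{7}
$$

### 2) Numbering the transmitters

**Lemma 2.** *There is a total order $\prec$ on $\mathcal K$ with the following property. For every initial segment $\mathcal U$, there is a random vector $\mathbf T'\in\{0,1\}^K$ whose coordinates outside $\mathcal U$ are independent Bernoulli$(q_j)$ variables, and*
$$\mathbb E\Big[T'_i\prod_{j\ne i}(1-b_{ij}T'_j)\Big]=\nu_i/2,\qquad i\in\mathcal U.$$

*Proof.* Stability implies that, from every initial state, almost surely no queue tends to infinity. Decompose the joint law of the arrivals into ergodic components. Each $A_i$ is ergodic and there are countably many initial states, so almost every component has rates $\boldsymbol\lambda$ and the same non-divergence property. Within this proof, use such a component as the arrival law. Independence between the sources is not needed here.

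Thin the arrivals by keeping each packet independently with probability $1/2$. Call $\mathcal U$ *feasible* if the thinned queues in $\mathcal U$, started empty, are tight when all other transmitters are saturated. The empty set is feasible. By rate conservation as in (2), it suffices to show that every feasible $\mathcal U\ne\mathcal K$ can be extended by one element.

Let $Q'$, $T'$ and $V'$ refer to the stationary version for $\mathcal U$. It is ergodic jointly with its inputs. Suppose that $\mathbb EV'_k<\lambda_k$ for all $k\notin\mathcal U$. Then, with the unthinned arrivals,
$$Z_k(t)=\sum_{u=0}^{t-1}\big(A_k(u)-V'_k(u)\big)\to\infty\quad\text{almost surely},\qquad k\notin\mathcal U.$$
For a large integer $c$, the following event therefore has positive probability: $Q'_i(0)\le c$ for all $i\in\mathcal U$, and $c+Z_k(t)>0$ for all $t\ge 0$ and $k\notin\mathcal U$.

Start the unmodified network with $c$ packets in every queue. On that event, induction on $t$ gives
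$$Q_i(t)\ge Q'_i(t)\quad(i\in\mathcal U),\qquad Q_k(t)\ge c+Z_k(t)>0\quad(k\notin\mathcal U).$$
Indeed, these inequalities at time $t$ imply $\mathbf T(t)\ge\mathbf T'(t)$ and hence $\mathbf V(t)\le\mathbf V'(t)$. This contradicts non-divergence.

So some $k\notin\mathcal U$ has $\mathbb EV'_k\ge\lambda_k>\lambda_k/2$. If $k$ is no longer saturated, the queues in $\mathcal U$, started empty, remain below $Q'$, and the service of $k$ is at least $V'_k$. By Loynes' theorem, $\mathcal U\cup\{k\}$ is feasible. ∎

**Lemma 3.** *The transmitters can be numbered so that $z_i=\sum_{j>i,\ j\not\sim i}b_{ij}\nu_j$ satisfies*
$$\nu\{i:z_i>\Delta+s\}\le e^{-s},\qquad s\ge0.$$

*Proof.* Put the transmitters with $\ell_i\le\Delta$ first. They have $z_i\le\Delta$. List the others afterwards, in the order $\prec$. By (7), each of these has $\nu_j\le e^{-\Delta}q_j$.

Cut this second list into consecutive blocks, closing a block as soon as its load reaches $1$. Each block has load below $2$. Since $\nu(\mathcal K)\le M$, there are at most $M+1$ blocks. For $i$ in a block, let $h_i$ be the sum of $b_{ij}q_j$ over all $j\not\sim i$ in later blocks. Then
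$$z_i\le2+e^{-\Delta}h_i.$$

Fix a block, a group and a number $u\ge0$. Let $\mathcal I$ consist of the common members of the block and the group that have $h_i\ge u$. Apply Lemma 2 to the initial segment of $\prec$ that ends at the last member of the block. Taking expectations in (6) gives $\nu(\mathcal I)/2\le me^{-u}$. Summing over blocks and groups,
$$\nu\{i:h_i\ge u\}\le2M(M+1)e^{-u}\le4M^2e^{-u}.$$

If $z_i>\Delta+s$, then $h_i>e^\Delta(1+s)\ge\ln(4M^2)+s$, because $e^\Delta=e^2(4n+3)$. The claim follows. ∎

### 3) Interference from earlier transmitters

Fix this numbering, and let $\mathcal N_i=\{j<i:j\not\sim i\}$. The *triangular network* has the original arrivals and retains, for each $i$, only the interference from $\mathcal N_i$. Denote its stationary version by bars. Then $T^0_j\le\bar T_j\le T_j$, and $\bar T_j$ depends only on $\omega_1,\dots,\omega_j$. Define

$$
g_i=-\ln\mathbb E\prod_{j\in\mathcal N_i}(1-b_{ij}\bar T_j),\qquad W_i(s)=\sum_{j\in\mathcal N_i:\ g_j\ge s}b_{ij}\nu_j .
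$$

**Lemma 4.** *For all $s\ge0$, $\ \nu\{i:g_i\ge s\}\le e^{n-s}$.*

*Proof.* Apply (2) and (6), in the given network, to the members of one group that have $g_i\ge s$. Since $T_j\ge\bar T_j$, their load is at most $me^{-g_k}\le me^{-s}$. Sum over the groups. ∎

The next lemma says that silencing interferers whose own channels are clear with probability at most $e^{-s}$ has two costs in the exponent, $s$ and their weighted load, and that these costs add.

**Lemma 5.** *For all $i$ and $0\le s\le n$, $\ W_i(s)\le(g_i-s)^++\Delta$.*

*Proof.* We may assume that $W_i(s)\ge1$. Let $\mathcal J$ be the shortest initial segment of $\{j\in\mathcal N_i:g_j\ge s\}$ for which $w=\sum_{j\in\mathcal J}b_{ij}\nu_j\ge1$. Then $w<2$. Put $\Pi=\prod_{j\in\mathcal J}(1-b_{ij}\bar T_j)$. We first prove

$$
\mathbb E\Pi\le(4s+3)e^{-s}.\tag{8}
$$

This is trivial unless $(2s+1)e^{-s}<1$, so assume that inequality. For $j\in\mathcal J$, let $\kappa_j=\lceil2s/(a_jq_j)\rceil$, so that $2s\le\kappa_ja_jq_j\le2s+1$. Since $\lambda_j\le\mathbb E\bar V_j=a_jq_je^{-g_j}$, we have
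$$\kappa_j\lambda_j\le\kappa_j\mathbb E\bar V_j\le(2s+1)e^{-s}<1.$$
Consider the events
$$
E_j=\Big\{\exists\,t\ge1:\ \kappa_j\sum_{u=1}^tA_j(-u)\ge t\Big\},\qquad
G_j=\Big\{\forall\,t\ge1:\ \kappa_j\sum_{u=1}^t\bar V_j(-u)\le t\Big\}.
$$

The event $E_j$ says that the stationary queue with arrivals $\kappa_jA_j$ and one service per slot is non-empty at time $0$. Rate conservation for that queue gives $\Pr(E_j)=\kappa_j\lambda_j$. Applying (3) to $F(t)=\kappa_j\bar V_j(t-1)-1$ gives

$$
\Pr(G_j^c)\le\kappa_j\mathbb E\bar V_j\le(2s+1)e^{-s}.\tag{9}
$$

On $E_j\cap G_j$, with $t$ as in $E_j$,
$$
\bar Q_j(0)\ge\sum_{u=1}^tA_j(-u)-\sum_{u=1}^{t-1}\bar V_j(-u)\ge\frac1{\kappa_j}>0.
$$
Thus $\bar T_j\ge\xi_j\mathbf 1_{G_j}$, where $\xi_j=X_j(0)\mathbf 1_{E_j}$ has mean $q_j\kappa_j\lambda_j\ge2s\nu_j$.

In the triangular network, the offered service $\bar V_j$ does not depend on $A_j$. Therefore $\xi_j$ is independent of the collection consisting of $(G_k)_{k\le j}$ and $(\xi_k)_{k<j}$. Given that collection, the factor
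$$(1-b_{ij}\xi_j\mathbf 1_{G_j})\exp\big(2s\,b_{ij}\nu_j\mathbf 1_{G_j}\big)$$
has conditional mean at most one. Integrating these factors out in decreasing order of $j$ yields
$$
\mathbb E\big[\Pi\, e^{2sY}\big]\le1,\qquad Y=\sum_{j\in\mathcal J}b_{ij}\nu_j\mathbf 1_{G_j}.
$$
Since $w\ge1$, the event $\{Y\ge w/2\}$ contributes at most $e^{-s}$ to $\mathbb E\Pi$. By (9) and Markov's inequality for $w-Y$, its complement has probability at most $2(2s+1)e^{-s}$. This proves (8).

The remaining transmitters counted in $W_i(s)$ have indices above $\max\mathcal J$. Their variables $T_j^0$ are independent of each other and of $\Pi$. Using $\bar T_j\ge T_j^0$ for them,
$$
e^{-g_i}\le\mathbb E\Pi\cdot e^{-(W_i(s)-w)}\le(4s+3)\,e^{-s-W_i(s)+2}.
$$
Take logarithms and use $s\le n$. ∎

### 4) Construction of the transmission probabilities

Given $\mathbf y>\mathbf 0$, set $x_j=y_j/(1+y_j)$. Then $x_i>y_ie^{-y_i}$ and $1-b_{ij}x_j\ge(1+b_{ij}y_j)^{-1}\ge e^{-b_{ij}y_j}$. Hence

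$$
\mu_i(\mathbf x)>a_iy_ie^{-\Sigma_i},\qquad \Sigma_i=y_i+\sum_{j\ne i}b_{ij}y_j.\tag{10}
$$

*First term of (5).* Let $D=n+m+1\ge2$ and $y_i=\nu_iD^{-1}e^{(\ell_i-n)/D}$. By (7),
$$
\sum_j\Big(y_j-\frac{\nu_j}D\Big)^+\le\frac1D\int_0^\infty\frac{e^{s/D}}D\,e^{-s}\,ds=\frac1{D(D-1)}\le\frac1D.
$$
Thus $\Sigma_i\le(1+m+\ell_i)/D$, and (10) gives $\mu_i(\mathbf x)>\lambda_i/(eD)$.

*Second term of (5).* Note that $\delta=2\Delta+m+1$. Now let $D=\sqrt{\delta(n+\delta)}\ge\delta>6$, and define
$$
f(s)=\frac1{D+(n-s)^+},\qquad v_i=(g_i-n)^++(z_i-\Delta)^+,\qquad y_i=\nu_if(g_i)\,e^{v_i/D}.
$$
Lemmas 3 and 4 give $\nu\{j:v_j>s\}\le2e^{-s/2}$ for $s\ge0$. As $f\le1/D$,

$$
\sum_j\big(y_j-\nu_jf(g_j)\big)\le\frac1D\int_0^\infty\frac{e^{s/D}}D\,2e^{-s/2}\,ds=\frac4{D(D-2)}\le\frac1D.\tag{11}
$$

The function $f$ increases on $[0,n]$ and is constant afterwards. By Lemma 5,

$$
\begin{aligned}
\sum_{j\in\mathcal N_i}b_{ij}\nu_jf(g_j)&=f(0)W_i(0)+\int_0^nf'(s)W_i(s)\,ds\\
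&\le\frac\Delta D+\int_0^{g_i}f(s)\,ds\\
&=\frac{\Delta+(g_i-n)^+}D+\ln\big((n+D)f(g_i)\big).
\end{aligned}\tag{12}
$$

Apart from the excess bounded in (11), the group of $i$ contributes at most $m/D$ to $\Sigma_i$, and the later transmitters of other groups contribute at most $z_i/D$. Adding these two terms to (11) and (12) gives
$$
\Sigma_i\le\ln\big((n+D)f(g_i)\big)+\frac{v_i+\delta}D.
$$
By (10),
$$\mu_i(\mathbf x)>\frac{\lambda_i}{(n+D)e^{\delta/D}}.$$
Finally, $\delta\le D$ and $\delta n\le D^2$, so
$$(n+D)e^{\delta/D}\le(n+D)(1+2\delta/D)\le n+5D.$$
Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 3

Put $J=\lfloor K/\ln K\rfloor$, $R=\lfloor\ln J\rfloor-1$ and $\eta=1-1/J$. Divide the T-R pairs into $R$ layers. Each of the first $R-1$ layers has $J$ pairs, and the last has all the remaining ones, of which there are at least $J$. Let $r(i)$ be the layer of pair $i$.

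### 1) An ideal layered system

In the ideal system, queue $i$ of layer $r$ has Bernoulli$(\epsilon_r/J)$ arrivals $\hat A_i(t)$ and Bernoulli$(\epsilon_r)$ service variables $Y_i(t)$, all independent. It evolves by
$$
\hat Q_i(t+1)=\big(\hat Q_i(t)-Y_i(t)I_{r-1}(t)\big)^++\hat A_i(t),
$$
where $I_r(t)$ indicates that layers $1,\dots,r$ are all empty, and $I_0=1$.

**Lemma 6.** *For large $K$, there are $\epsilon_1,\dots,\epsilon_R\in(0,1/2]$ for which the ideal system, started empty, is tight.*

*Proof.* Choose the parameters backwards, starting from $\epsilon_R=1/2$. Given $\epsilon_r$, choose an integer $\tau_r\ge J$ with

$$
\sum_{t>\tau_r}\exp\Big(-\frac{2\epsilon_r^2\big((t+1)/J-1\big)^2}{2t+1}\Big)\le\frac1{J^2},\tag{13}
$$

and, if $r>1$, set $\epsilon_{r-1}=\min\{\epsilon_r,\,1/(RJ\tau_r)\}$.

Suppose that the first $r-1$ layers have a stationary version with $\pi_{r-1}:=\mathbb EI_{r-1}>1/J$. It is driven by i.i.d. inputs and so is ergodic. By Loynes' theorem, layer $r$ also has a stationary version. For $r<R$, we now bound $\pi_r$ from below.

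Let $G$ be the event that both of the following hold:

- (i) $I_{r-1}(-u)=1$ for $0\le u\le\tau_r$;
- (ii) $\sum_{u=0}^tI_{r-1}(-u)\ge2(t+1)/J$ for all $t\ge0$.

By stationarity, $I_{r-1}$ jumps up and down with equal probability, and a downward jump requires an arrival in an earlier layer. So the probability that $I_{r-1}(0)=1$ and (i) fails is at most $\tau_r\sum_{r'<r}\epsilon_{r'}\le1/J$. By (3) with $F=2/J-I_{r-1}$, the probability that $I_{r-1}(0)=1$ and (ii) fails is at most $2/J$. Hence
$$\Pr(G)\ge\pi_{r-1}-3/J.$$

Condition on a trajectory of the earlier layers that lies in $G$. The queues of layer $r$ are then independent, and
$$
\hat Q_i(0)=\sup_{t\ge0}Z_t,\qquad Z_t=\sum_{u=1}^{t+1}\hat A_i(-u)-\sum_{u=1}^tY_i(-u)I_{r-1}(-u).
$$
By (i), the terms with $t\le\tau_r$ are those of a queue that is never blocked. That queue is busy with probability $1/J$, so the probability that one of these terms is positive is at most $1/J$.

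By (ii), $Z_t$ has conditional mean at most $-\epsilon_r((t+1)/J-1)$. It is a sum of $2t+1$ independent variables, each with range of length at most one. By Hoeffding's inequality and (13), the probability that $Z_t>0$ for some $t>\tau_r$ is at most $1/J^2$. Therefore
$$
\pi_r\ge\gamma\,(\pi_{r-1}-3/J),\qquad \gamma=(1-J^{-1}-J^{-2})^J<\tfrac12.
$$

Starting from $\pi_0=1$, this gives $\pi_r\ge\gamma^r-3/J$. For $r\le R-1\le\ln J-2$, we have $\gamma^r\ge(1-o(1))e^2/J>4/J$. So $\pi_r>1/J$, and the induction reaches all $R$ layers. ∎

### 2) Planar realization

We construct networks and numbers $\beta_r\ge1$ such that, for every $i$ in layer $r$,

$$
b_{ij}\ge\eta\ \text{ whenever }r(j)<r,\qquad\quad
a_i\prod_{j\ne i:\ r(j)\ge r}(1-b_{ij})\ \ge\ \epsilon_r\beta_r\ \ge\ \eta a_i.\tag{14}
$$

In each slot, Transmitter $i$ receives a batch with probability $\epsilon_r/J$. The batch size is geometric on $\{1,2,\dots\}$ with mean $\beta_r$. Thus
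$$\lambda_i=\epsilon_r\beta_r/J\ge\eta a_i/J.$$
In both constructions, $K$ and the $\epsilon_r$ are fixed and a parameter $\zeta$ tends to infinity.

*Setting (a).* Place Transmitter $i$ at $(i,0)$ and its receiver at $(i,1/\zeta)$. Take $P_i=\zeta^{2\alpha(R-r(i))}$, $\theta_i=\theta$ and $\beta_r=\eta/\epsilon_r$. Then $a_i\to1$. For $j\ne i$, the ratio $\rho_{j,i}/\rho_{i,i}$ is of order $\zeta^{\alpha(2r(i)-2r(j)-1)}$. Hence $b_{ij}\to1$ if $r(j)<r(i)$, and $b_{ij}\to0$ otherwise. So (14) holds for large $\zeta$, and every input rate equals $\eta/J$.

*Setting (b).* Take $\beta_r=1$, so that the arrivals are Bernoulli. Place the transmitters of layer $r$ on the circle of radius $\zeta^{-2r}$ about the origin, with power $\zeta^{\alpha(1/2-2r)}$. Place their receivers on the concentric circle of radius $\zeta^{1-2r}$. Then
$$d_{j,i}=(1+o(1))\max\{\zeta^{-2r(j)},\zeta^{1-2r(i)}\}.$$
Consequently $\rho_{j,i}\to\infty$ if $r(j)<r(i)$, and $\rho_{j,i}\to0$ otherwise. Choose $\theta_i=\rho_{i,i}\ln(\eta/\epsilon_{r(i)})$. Then
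$$a_i=\frac{\epsilon_{r(i)}}{\eta},\qquad \frac{b_{ij}}{1-b_{ij}}=\rho_{j,i}\ln\frac{\eta}{\epsilon_{r(i)}},$$
and again (14) holds for large $\zeta$.

### 3) Stability

Let $\mathbf q=\mathbf 1$. Since the batches are geometric, we may decide at each success, by an independent coin with probability $1/\beta_r$, whether the packet completes its batch.

For $i$ in layer $r$, consider the event that this coin succeeds and that the SINR of $i$ would reach its threshold with exactly the layers $r,\dots,R$ transmitting. By (14), its probability is at least $\epsilon_r$. These events are independent over slots. They are also independent over pairs, since each pair has its own receiver. Thin them to obtain the variables $Y_i(t)$.

Whenever the earlier layers are empty and $Y_i(t)=1$, a non-empty queue $i$ completes a batch. By induction on time, starting from the empty state, the numbers of batches are bounded by the ideal queues. They are therefore tight by Lemma 6.

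Given these numbers, the packet counts are sums of independent geometric variables, so they are tight too. The chain $\mathbf Q(t)$ is irreducible and aperiodic, because batches of size one, slots without arrivals, successes, and slots without any success all have positive probability. It is thus positive recurrent, and the network is stable.

### 4) Distance from the fixed-point region

Let $C=\ln K-3\ln\ln K-8$, and suppose that $\boldsymbol\lambda/C<\boldsymbol\mu(\mathbf x)$ for some $\mathbf x\in(0,1]^K$. Define
$$
u_r=\frac C{\eta^2}\prod_{j:\ r(j)\le r}(1-\eta x_j)>0.
$$
For $i$ in layer $r$, (14) and $\lambda_i\ge\eta a_i/J$ give $\eta x_i>1/(Ju_{r-1})$. Since $x_i\le1$ and every layer has at least $J$ pairs,

$$
u_{r-1}>\frac1J,\qquad u_r\le u_{r-1}e^{-1/u_{r-1}},\qquad 1\le r\le R.\tag{15}
$$

For large $K$ we have $1\le u_0\le\ln J-2\ln\ln J-7$. By $e^{-z}\le1-z+z^2/2$ and (15), the quantity $u_r+\ln u_r$ decreases by at least one per step. Hence $u_r<1$ after at most $\ln J-\ln\ln J-6$ steps.

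Each further step divides $u_r$ by at least $e$. After another $\lceil\ln\ln J\rceil$ steps it is below $1/\ln J$, and one more step takes it below $1/J$. The total number of steps is at most $\ln J-4\le R-1$, which contradicts the first inequality in (15). By Lemma 1, $\boldsymbol\lambda/C\notin S_F$. ∎
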